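# Graduated Non-Convexity by a Universal Smoothing Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction with discontinuities leads to non-convex energies, and Graduated Non-Convexity (GNC) needs a convex energy to start from. Nielsen obtained one by Gaussian smoothing of the penalty, provided the penalty is an integrable perturbation of a function that meets the convexity condition with a margin. This paper constructs a single kernel which needs neither the decomposition nor the margin. For every penalty of polynomial growth, in any number of variables, the kernel attains the convexity condition at all large scales whenever some filter attains it. The competing filter must have unit mass and tails decaying like $e^{-\delta\sqrt{|y|}}$ or faster, but it may be signed and may be designed for the penalty. To match all non-negative filters of radius $R$ in $d$ variables, the kernel needs mean radius $O(dR)$, and this order is optimal. The Gaussian is not universal: it fails at every scale on a tabulated parabola. If the curvature of the penalty is bounded below, and a non-negative filter of bounded support succeeds with a margin, the Gaussian loses only the square root of a logarithm in scale. This bound is independent of the dimension and sharp in order.

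## 1 Introduction

Regularization recovers a signal from noisy measurements by minimizing a data term plus a penalty on the derivatives. Penalties that preserve edges, such as those of Geman and Geman [1], make the energy non-convex. The GNC algorithm of Blake and Zisserman [2] replaces the penalty by one for which the energy is convex, and follows a minimum while the original penalty is restored. Their replacements were designed for particular models.

Nielsen [3] made the construction automatic by convolving the penalty $f$ with a Gaussian of standard deviation $\sigma$. The energy is convex when $f''\ge -b^2$, for a constant $b$ determined by the model. His main theorem assumes that $f=g+h$, where $g''\ge -b^2+\epsilon$ and $\int|h|=A<\infty$. It concludes that the smoothed penalty meets the condition once $\sigma$ exceeds a constant times $(A/\epsilon)^{1/3}$.

Later work has largely kept the Gaussian. Mobahi [4] gave conditions under which a smoothed function becomes convex on any prescribed ball. Mobahi and Fisher [5] motivated the Gaussian by linearizing an evolution towards the convex envelope. Kobler and Pock [6] proved eventual convexity for the negative logarithm of a smoothed Gaussian mixture. Yi et al. [7] proved strong convexity on a growing ball under local convexity and tail assumptions. The last two papers smooth $e^{-f}$, a non-linear operation on $f$ which is not treated here.

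These results leave open which penalties can be made convex by linear smoothing at all, and whether one kernel can serve for all of them. The present work answers both questions for penalties of polynomial growth and filters with stretched-exponential tails. One explicit kernel does whatever any such filter does (Theorem 1), and its radius has the best possible order (Theorem 2). Theorems 3 and 4 describe what the Gaussian can do under additional regularity.

The closest idea comes from probability. Ruzsa and Székely [8] showed that an integrable function with positive integral can be made non-negative by convolution with a non-negative function chosen for it. Pomatto, Strack and Tamuz [9] applied such constructions to stochastic dominance, and observed that Gaussian tails are too light. Here the kernel is fixed in advance and has every sufficiently narrow filter as an exact convolution factor. The proof uses two classical devices: infinite products of dilates, as in Ingham [10], and local inversion by a geometric series, as in Wiener [11].

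## 2 Surface reconstruction

Let $c$ be the measurements, $H$ a linear observation operator, and $D_j:\mathbb R^N\to\mathbb R^d$ linear maps, not all zero. Typical $D_j$ are differences or discrete gradients. The reconstruction minimizes

$$E_f(s)=\|Hs-c\|^2+\sum_{j=1}^J f(D_js). \tag{1}$$

Let $b\ge0$ be the largest number such that $2\|Hx\|^2\ge b^2\sum_j|D_jx|^2$ for all $x$.

Define the *least curvature* $m(f)$ as the largest $a$ for which $f-\frac a2|x|^2$ agrees almost everywhere with a convex function. Put $m(f)=-\infty$ if there is no such $a$. For smooth $f$, it is the infimum of the smallest eigenvalue of the Hessian. The *convexity condition* is

$$m(f)\ge -b^2. \tag{2}$$

By Lemma 1 in Appendix A, Equation 2 makes $E_f$ convex when $f$ is continuous. It is also necessary when $d=1$ and some signal $z$ has $D_jz=1$ for all $j$. This covers the string, the rod, and images with separate horizontal and vertical differences, for every $H$. In these models, each statement below about Equation 2 is an exact statement about convexity of the energy.

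For the fully observed string, $b^2=1/(2\cos^2(\pi/2N))$, which tends to the value $\frac12$ used in [3]. If even one sample is missing, then $b=0$.

A penalty is *tempered* if $\int|f(x)|(1+|x|)^{-p}dx<\infty$ for some $p$. This includes all measurable functions of polynomial growth and their integrable perturbations.

A *filter* is a finite signed measure $\mu$ on $\mathbb R^d$ with

$$\mu(\mathbb R^d)=1,\qquad \int e^{\delta\sqrt{|y|}}\,d|\mu|(y)<\infty\quad\text{for some }\delta>0 .$$

Examples are the Gaussian $G_\sigma$ of covariance $\sigma^2I$, Laplace kernels, splines, and finite masks with weights of either sign. An *averaging filter of radius $R$* is a probability measure supported in $\{|y|\le R\}$.

## 3 GNC by a universal kernel

Define

$$q(t)=\frac{\cosh1-\cos t}{(\cosh 1-1)(1+t^2)},\qquad k(t)=k_0\prod_{j=1}^\infty q(t/j^2),\qquad K_\sigma(x)=\prod_{i=1}^d\frac{k(x_i/\sigma)}{\sigma}, \tag{3}$$

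where $k_0$ normalizes $k$ to have integral one. By Lemma 2, $k$ is positive and even, and $K_\sigma$ is a filter. The variance $v$ of $k$ is an absolute constant.

The size of a competing filter is measured as follows. Put

$$\theta(y)=50\sum_{i=1}^d\min\big(|y_i|,\sqrt{|y_i|}\big).$$

The *width* $w(\mu)$ is the infimum of the $\sigma>0$ for which

$$\int\big(e^{\theta(y/\sigma)}-1\big)\,d|\mu|(y)\le\tfrac12 . \tag{4}$$

Every filter has finite width, by dominated convergence. Equation 4 holds for all positive $\sigma\ge w(\mu)$.

**Theorem 1** *Let $f$ be a tempered penalty on $\mathbb R^d$ and $\mu$ a filter. For every positive $\sigma\ge w(\mu)$,*

$$m(f*K_\sigma)\ \ge\ m(f*\mu). \tag{5}$$

*Equation 5 also holds in each of the following cases:*

- *(a) $\mu$ is an averaging filter of radius $R>0$, and $\sigma\ge125\sqrt d\,R$;*
- *(b) $\mu=G_\tau$, and $\sigma\ge125\,\tau$;*
- *(c) $\mu=K_\tau$, and $\sigma\ge w(k)\,\tau$.*

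*In particular, $f*\mu$ meets the convexity condition for some filter $\mu$ if and only if $f*K_\sigma$ meets it for all large $\sigma$.*

No curvature is lost in Equation 5, so no margin is needed and the case $b=0$ is included. The scale depends on $f$ only through the filter which succeeds on it. By (b), every tempered penalty covered by [3] is covered at the same order of scale. Section 5 shows that the new class is strictly larger than the class on which any Gaussian succeeds.

The theorem rests on a factorization $K_\sigma=\mu*\nu$, where $\nu$ is a probability density. Smoothing by $K_\sigma$ is thus filtering by $\mu$ followed by averaging, and averaging cannot lower the least curvature. The kernel is band-limited, so at large scales its spectrum avoids the zeros of the Fourier transform of $\mu$. Its tails vary slowly, which keeps $\nu$ non-negative.

The bounds of Lemma 2 show that $f*K_\sigma$ is smooth, and that it tends to $f$ at every point of continuity as $\sigma\to0$. The focusing scheme of [3] can therefore be run with the new kernel:

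1. Choose $\sigma$ from Theorem 1, and minimize the convex energy $E_{f*K_\sigma}$.
2. Reduce $\sigma$ by a fixed factor, and descend from the previous solution.
3. Repeat step 2 until the final scale is reached.

The competing filter is never used in the computation. A bound on its width suffices.

In case (a), the kernel with $\sigma=125\sqrt d\,R$ has mean radius at most $\sigma\sqrt{dv}=125\sqrt v\,dR$. The next theorem shows that both the band limit and the factor $d$ are forced, even by bounded penalties.

**Theorem 2** *Fix $R>0$ and $b\ge0$, and let $\kappa$ be a probability measure on $\mathbb R^d$. Suppose that $m(f*\kappa)\ge-b^2$ for every bounded smooth $f$ such that $m(f*\mu)\ge-b^2$ for some averaging filter $\mu$ of radius $R$. Then*

$$\hat\kappa(\xi):=\int e^{i\xi\cdot x}d\kappa(x)=0\quad\text{for }|\xi|\ge\frac{\pi}{2R},\qquad\text{and}\qquad\int|x|\,d\kappa\ge\frac{dR}{e\pi}.$$

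The Fourier transform of an infinitely divisible law has no zeros. Hence no scale space given by a convolution semigroup of probability measures is universal. Also, $\kappa$ has no exponential moment, since $\hat\kappa$ would then be analytic. Some restriction on the growth of the penalty in Theorem 1 is therefore unavoidable.

## 4 Gaussian scale space and GNC

The Gaussian can still compete with other filters when there is a margin and the curvature is bounded below. We write $f*G_0=f$.

**Theorem 3** *Let $|f|*G_\sigma$ be finite everywhere for all $\sigma>0$. Suppose that*

$$m(f*\mu)\ge-b^2+\epsilon,\qquad m(f*G_\tau)\ge-b^2-L,$$

*where $\mu$ is an averaging filter of radius $R>0$, $\epsilon>0$, and $\tau,L\ge0$. Then $m(f*G_\sigma)\ge-b^2$ whenever*

$$\sigma^2\ge\tau^2+1024\,R^2\big(2+\ln(1+L/\epsilon)\big). \tag{6}$$

*For all $d,b,R,L,\epsilon$ there is a penalty satisfying the assumptions with $\tau=0$ for which the conclusion requires $\sigma^2\ge 8\pi^{-2}R^2\ln(1+L/\epsilon)$.*

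Thus, for $\tau=0$ and $L\ge\epsilon$, the worst-case Gaussian scale is $R\sqrt{\ln(1+L/\epsilon)}$ up to absolute constants, in every dimension. The second assumption cannot be dropped, since the conclusion implies it with $\tau=\sigma$.

For a large class of penalties, the hypothesis of [3] can be turned into an exact criterion. Call $h$ *uniformly locally integrable* if $\sup_x\int_{|y-x|\le1}|h(y)|\,dy<\infty$.

**Theorem 4** *Let $f$ be the sum of a $C^2$ function with bounded Hessian and a uniformly locally integrable function. The following are equivalent:*

- *(i) $m(f*\mu)>-b^2$ for some filter $\mu$;*
- *(ii) $m(f*G_\sigma)>-b^2$ for all large $\sigma$;*
- *(iii) $f=g+h$, where $m(g)>-b^2$ and $h$ is uniformly locally integrable.*

*The implication from (iii) to (ii) holds for every $f$ whose Gaussian convolutions converge absolutely.*

The class in this theorem contains all bounded, $L^p$ ($p\ge1$), Lipschitz and quadratic penalties, and their sums.

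The numerical constant in Lemma 2 of [3] needs a correction. The maximum of $|G_\sigma''|$ is attained at the origin, so the argument there gives the condition $\sigma^3>A/(\sqrt{2\pi}\,\epsilon)$. A narrow positive spike $h$ shows that this constant cannot be lowered.

## 5 Examples

Two penalties on the string separate the kernels. For each, the Gaussian leaves the energy non-convex at every scale, while $K_\sigma$ makes it convex at an explicit scale.

**A tabulated penalty.** Penalties measured as histograms are proposed as an application in [3]. Such penalties are piecewise constant. For the triangular averaging filter $\mu$ of radius $R$,

$$(f*\mu)''(t)=\frac{f(t+R)-2f(t)+f(t-R)}{R^2}.$$

Theorem 1 therefore gives a simple test for a tempered $f$. If this quotient is at least $-b^2$ for all $t$ and a single step $R$, the energy is convex for all $\sigma\ge125R$.

Take the tabulated parabola $f(t)=\lfloor t+\frac12\rfloor^2$. With $R=1$ the quotient equals 2, so $\sigma\ge125$ suffices.

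For the Gaussian, write $f=t^2-2tp+p^2$, where $p(t)=t-\lfloor t+\frac12\rfloor$ has period one. Put $p_\sigma=p*G_\sigma$. Since $(tp)*G_\sigma=tp_\sigma+\sigma^2p_\sigma'$,

$$(f*G_\sigma)''(t)=-2t\,p_\sigma''(t)+\text{a bounded function}.$$

The periodic function $p_\sigma$ is not constant, because $\hat G_\sigma$ has no zeros. Hence $p_\sigma''(t_0)>0$ for some $t_0$. Along $t_0+1,t_0+2,\dots$ the displayed expression tends to $-\infty$. The energy is therefore non-convex for every $\sigma$ and every $H$.

**A missing sample.** Suppose one sample is unobserved, so that $b=0$. Add a total variation term to the weak string:

$$f(t)=\alpha|t|+\min(t^2,T^2),\qquad \alpha,T>0 .$$

This is a convex function plus an integrable one, but there is no margin. We have

$$f''=2\alpha\delta_0+2\cdot\mathbf 1_{[-T,T]}-2T(\delta_T+\delta_{-T}).$$

By dominated convergence, $(f*G_\sigma)''(t)/G_\sigma(t-T)\to-2T$ as $t\to\infty$. So no Gaussian makes the energy convex. This is the tail obstruction seen in [9].

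On the other hand, $\mu=f''/(2\alpha)$ is a filter on $[-T,T]$, with variation $4T/\alpha$ away from the origin. Equation 4 holds when

$$\sigma\ge\frac{50\,T}{\ln\big(1+\alpha/(8T)\big)} .$$

Lemma 3 then gives $(f*K_\sigma)''=2\alpha\,\mu*K_\sigma\ge\alpha K_\sigma>0$.

## 6 Conclusion

For tempered penalties, the kernel used to start GNC can be fixed in advance. The kernel of Equation 3 attains the convexity condition whenever a filter in the sense of Section 2 does. Against averaging filters its radius is optimal up to an absolute factor. The Gaussian lacks this property, but comes within the square root of a logarithm under the assumptions of Theorem 3.

The numerical constants have not been optimized. As with the theorem in [3], the guarantee concerns the convex starting energy. It is not claimed that the tracked minimum ends at the global minimum of the original energy.

## Appendix A

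The proofs use four lemmas. The first relates the energy to the penalty, and its sufficiency part is the argument of [2, 3]. The second estimates the kernel. The third factors the kernel exactly, and the fourth factors the Gaussian up to a small remainder.

Two elementary facts are used throughout. First, $m(u_1+u_2)\ge m(u_1)+m(u_2)$. Second, let $\nu\ge0$ be integrable with finite second moments, and let $|u|*\nu$ be finite. Then

$$m(u)\ge a\quad\Longrightarrow\quad m(u*\nu)\ge a\int\nu . \tag{7}$$

Indeed, convolution with $\nu$ preserves convexity, and it sends $|x|^2$ to $|x|^2\int\nu$ plus an affine function.

**Lemma 1** *If $f$ is continuous and $m(f)\ge-b^2$, then $E_f$ is convex. Conversely, let $d=1$ and suppose that $D_jz=1$ for some $z$ and all $j$. If $f$ is real-valued and $E_f$ is convex, then $f$ is continuous and $m(f)\ge-b^2$.*

**Proof** Write

$$E_f(s)=\Big(\|Hs-c\|^2-\tfrac{b^2}2\sum_j|D_js|^2\Big)+\sum_j\Big(f(D_js)+\tfrac{b^2}2|D_js|^2\Big).$$

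Under the first assumption, every bracket is convex.

For the converse, $E_f(tz)$ is convex in $t$ and equals $Jf(t)$ plus a quadratic. So $f$ is continuous. Let $\rho$ be a smooth probability density of compact support. The convex function $\int E_f(s-uz)\rho(u)\,du$ differs from $E_{f*\rho}(s)$ by an affine function. Its Hessian at $tz$ gives

$$2\|Hx\|^2+(f*\rho)''(t)\sum_j(D_jx)^2\ge0\quad\text{for all }x .$$

Thus $(f*\rho)''\ge-b^2$. Now let $\rho$ shrink to the origin. **End of proof**

**Lemma 2** *The product in Equation 3 defines a positive, even, smooth function. For all real $t,y$ and integers $n\ge0$,*

$$|k^{(n)}(t)|\le17^nk(t),\qquad k(t-y)\le e^{48\sqrt{|y|}}\,k(t),\qquad k(t)\le k_0\,e^{1-\sqrt{|t|}/2}.$$

**Proof** Put $a=\cosh1-1$. Let $\phi(\xi)=\sinh(1-|\xi|)/(2a)$ on $[-1,1]$, and zero elsewhere. This is a probability density, and as distributions

$$\phi-\phi''=\frac1a\Big(\cosh 1\cdot\delta_0-\frac{\delta_1+\delta_{-1}}2\Big).$$

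Taking Fourier transforms gives $q(t)=\int e^{it\xi}\phi(\xi)\,d\xi$. Hence $q$ is entire, $|q(\zeta)-1|\le e^{|\zeta|}-1$ for complex $\zeta$, and $q\le1$ on the real line. The formula for $q$ also gives

$$\frac1{1+t^2}\le q(t)\le\frac5{1+t^2}. \tag{8}$$

The product therefore converges locally uniformly in the complex plane, together with all derivatives. It is positive and even on the real line.

For $n\ge1$, the quantity $(1+t^2)|q^{(n)}(t)|$ is at most the total variation of

$$\xi^n\phi-(\xi^n\phi)''=\xi^n(\phi-\phi'')-2n\xi^{n-1}\phi'-n(n-1)\xi^{n-2}\phi .$$

On $[-1,1]$ we have $|\phi'|\le\cosh 1/(2a)$ and $\phi\le(1-|\xi|)\sinh1/(2a)$. So the three terms have variation at most $1/a$, $2\cosh1/a$ and $\sinh1/a$. Their sum is less than 10. By Equation 8,

$$|q^{(n)}|\le10\,q\le10^nq .$$

If $|u_i^{(n)}|\le\beta_i^nu_i$ for all $n$ and $i=1,2$, Leibniz' rule gives $|(u_1u_2)^{(n)}|\le(\beta_1+\beta_2)^nu_1u_2$. Apply this to the partial products and pass to the limit. Since $10\sum j^{-2}<17$, the first bound follows.

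Next we show that $q(t-y)/q(t)\le(1+|y|)^{15}$. For $|y|\le1$ the ratio is at most $e^{10|y|}$, and $15\ln(1+|y|)\ge15|y|\ln2\ge10|y|$. For $|y|\ge1$, Equation 8 bounds the ratio by $5(1+|y|)^2\le(1+|y|)^5$. The second bound now follows from $15\pi<48$ and

$$\sum_{j\ge1}\ln(1+|y|/j^2)\le\int_0^\infty\ln(1+|y|/u^2)\,du=\pi\sqrt{|y|}.$$

Finally, each factor with $j\le\sqrt{|t|}/2$ is at most $5/17<1/e$, and the other factors are at most one. This gives the third bound. **End of proof**

**Lemma 3** *Let $\mu$ be a filter and let $\sigma>0$ satisfy Equation 4. There is a probability density $\nu\le2K_\sigma$ with*

$$K_\sigma=\mu*\nu .$$

*Moreover, $\mu*K_\sigma\ge\frac12K_\sigma$, and $|\mu|*K_\sigma\le CK_\sigma$ for a finite constant $C$.*

**Proof** By rescaling, take $\sigma=1$ and write $K=K_1$. Let $\mathcal X$ be the space of smooth functions $u$ with finite norm

$$\|u\|=\sup_{\beta}\sup_x\frac{|\partial^\beta u(x)|}{17^{|\beta|}K(x)},$$

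where $\beta$ ranges over all multi-indices. A Cauchy sequence converges uniformly with each of its derivatives, so $\mathcal X$ is complete. By Lemma 2, $\|K\|=1$.

Let $S_yu(x)=u(x-y)$. Each $\partial_i$ has operator norm at most 17. The derivative bounds also show that each $u\in\mathcal X$ equals its Taylor series. A shift by $t$ along one axis thus satisfies

$$\|S_{te_i}-I\|\le e^{17|t|}-1 .$$

For $|t|\ge1$, the second bound of Lemma 2 gives instead

$$\|S_{te_i}-I\|\le e^{48\sqrt{|t|}}+1\le e^{50\sqrt{|t|}}-1 .$$

Any two bounded operators satisfy $1+\|UV-I\|\le(1+\|U-I\|)(1+\|V-I\|)$. Composing the $d$ axial shifts gives

$$\|S_y-I\|\le e^{\theta(y)}-1. \tag{9}$$

Define $Pu=u-\mu*u$. As $\mu$ has mass one,

$$Pu(x)=\int(u-S_yu)(x)\,d\mu(y).$$

Every derivative of $u$ is bounded, so we may differentiate under the integral. Equations 4 and 9 then give $\|P\|\le\frac12$. The series

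$$\nu=\sum_{n\ge0}P^nK$$

converges in $\mathcal X$, and $\|\nu-K\|\le1$. Taking $\beta=0$ in the norm yields $0\le\nu\le2K$. Also $\mu*\nu=(I-P)\nu=K$, and integrating this identity gives $\int\nu=1$.

Finally, $\mu*K=K-PK\ge\frac12K$. Equation 9 gives $|\mu|*K\le K\int e^\theta d|\mu|$, and this integral is finite. **End of proof**

**Proof of Theorem 1** Since $f$ is tempered, $|f|*K_\sigma$ is finite everywhere. With $\nu$ from Lemma 3,

$$|f|*|\mu|*\nu\le2C\,|f|*K_\sigma<\infty .$$

Fubini's theorem gives $f*K_\sigma=(f*\mu)*\nu$. Equation 5 now follows from Equation 7.

In case (a), on the support of $\mu$ we have $\theta(y/\sigma)\le50\sqrt d\,R/\sigma\le0.4<\ln\frac32$. So Equation 4 holds.

In cases (b) and (c), $\mu$ is a product of one-dimensional filters. Apply Lemma 3 in each coordinate and multiply the resulting identities and bounds. The argument above then applies as soon as $\sigma$ is at least the one-dimensional width. This proves (c). For (b), let $Z$ be a standard normal variable. Then

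$$\mathbb E\,e^{0.4|Z|}=2e^{0.08}\,\mathbb P(Z\le0.4)\le e^{0.08}\big(1+0.4\sqrt{2/\pi}\big)<\tfrac32,$$

so the one-dimensional Gaussian $G_\tau$ has width at most $125\tau$.

The last assertion follows because every filter has finite width and $K_\sigma$ is itself a filter. **End of proof**

**Proof of Theorem 2** Put $\omega=\pi/(2R)$ and let $|\xi|\ge\omega$. The vector $y=\pi\xi/(2|\xi|^2)$ has length at most $R$. The averaging filter $\frac12(\delta_y+\delta_{-y})$ sends $f(x)=M\cos(\xi\cdot x)$ to zero, for every $M>0$. Therefore

$$-b^2\le m(f*\kappa)=-M|\xi|^2|\hat\kappa(\xi)|\quad\text{for all }M>0,$$

and so $\hat\kappa(\xi)=0$.

Let $V_d$ be the volume of the unit ball. From $V_de^{-d/2}\le\int e^{-d|x|^2/2}dx$ we get $V_d\le(2\pi e/d)^{d/2}$. By Fourier inversion, $\kappa$ has a density bounded by $(2\pi)^{-d}V_d\,\omega^d$. With $t_0=d/(e\omega)$, it follows that

$$\kappa\{|x|\le t\}\le(2\pi)^{-d}V_d^2(\omega t)^d\le(t/t_0)^d .$$

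Consequently

$$\int|x|\,d\kappa\ge\int_0^{t_0}\big(1-(t/t_0)^d\big)\,dt\ge\frac{t_0}2=\frac{dR}{e\pi}.$$

**End of proof**

**Lemma 4** *Let $\mu$ be an averaging filter of radius $R>0$ on $\mathbb R^d$, let $n\ge1$ be an integer, and let $\sigma\ge32R\sqrt n$. Then*

$$G_\sigma=\mu*\nu+\rho,\qquad 0\le\nu\le2G_\sigma,\qquad\rho\ge0,\qquad\int\rho\le3^{1-n}.$$

**Proof** Rescale so that $\sigma=1$, and write $G=G_1$. Then $nR^2\le1/1024$. Let $Y$ have law $\mu$, and let $X,Z$ be standard Gaussian vectors, all independent. Write $\|\cdot\|_n$ for the $L^n$ norm of a random variable, and define

$$\Phi(x)=\big\|1-e^{Y\cdot(x+iZ)}\big\|_n .$$

We need three properties of $\Phi$.

First, $\Phi$ controls the powers of the operator $Pu=u-\mu*u$. We have $G(x-y)=G(x)\,\mathbb E\,e^{y\cdot(x+iZ)}$. The binomial theorem therefore gives

$$P^jG(x)=G(x)\,\mathbb E\Big(1-\int e^{y\cdot(x+iZ)}d\mu(y)\Big)^j .$$

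By Jensen's inequality,

$$|P^jG|\le\Phi^jG\qquad(1\le j\le n). \tag{10}$$

Second, $\Phi$ changes little under short shifts. If $|y|\le R$, then $|Y\cdot y|\le R^2$. The identity $1-e^{a+\zeta}=(1-e^a)+e^a(1-e^\zeta)$ and Minkowski's inequality give

$$1+\Phi(x+y)\le e^{R^2}\big(1+\Phi(x)\big).$$

Let $\Omega_a=\{\Phi\le a\}$, and let $B$ be the closed ball of radius $R$. Since $R^2\le1/1024$,

$$\Omega_{1/5}+B\subset\Omega_{1/4},\qquad\Omega_{1/4}+B+B\subset\Omega_{1/3}. \tag{11}$$

Third, $\Phi$ is small on most of the Gaussian mass. Put $\zeta=Y\cdot(X+iZ)$. Given $Y$, its real and imaginary parts are independent centred normal variables of variance $|Y|^2\le R^2$. Thus

$$\mathbb E|\zeta|^{2n}\le(2R^2)^nn!\le(2nR^2)^n,\qquad\mathbb E\,e^{2n|\mathrm{Re}\,\zeta|}\le2e^{2n^2R^2}.$$

From $|1-e^\zeta|\le|\zeta|e^{|\mathrm{Re}\,\zeta|}$ and the Cauchy–Schwarz inequality,

$$\|\Phi(X)\|_n=\|1-e^\zeta\|_n\le2R\sqrt n\,e^{nR^2}<\tfrac1{15}.$$

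Markov's inequality now gives

$$\mathbb P(X\notin\Omega_{1/5})\le3^{-n}. \tag{12}$$

We can now construct $\nu$. Set $\nu_0=\sum_{j=0}^{n-1}P^jG$, so that $\mu*\nu_0=G-P^nG$. By Equation 10, on $\Omega_{1/3}$ we have

$$\tfrac12G\le\nu_0\le\tfrac32G,\qquad|\mu*\nu_0-G|\le3^{-n}G .$$

Let $\nu_1$ equal $\nu_0$ on $\Omega_{1/4}$ and zero elsewhere. Outside $\Omega_{1/4}+B$, the function $\mu*\nu_1$ vanishes. For $x$ in that set, Equation 11 gives $x-B\subset\Omega_{1/3}$, where $\nu_0\ge0$. Hence

$$\mu*\nu_1(x)\le\mu*\nu_0(x)\le(1+3^{-n})G(x).$$

For $x\in\Omega_{1/5}$ we have $x-B\subset\Omega_{1/4}$, so

$$\mu*\nu_1(x)=\mu*\nu_0(x)\ge(1-3^{-n})G(x).$$

Take $\nu=\nu_1/(1+3^{-n})$ and $\rho=G-\mu*\nu$. Then $0\le\nu\le2G$ and $\rho\ge0$. By Equation 12,

$$\int\rho\le1-\frac{(1-3^{-n})^2}{1+3^{-n}}\le3^{1-n}.$$

**End of proof**

**Proof of Theorem 3** Let $F=f*G_\tau$. Then $m(F)\ge-b^2-L$, and Equation 7 gives $m(F*\mu)\ge-b^2+\epsilon$.

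Put $n=\lceil1+\ln(1+L/\epsilon)\rceil$. By Equation 6, Lemma 4 applies at the scale $\sqrt{\sigma^2-\tau^2}$. Therefore

$$f*G_\sigma=(F*\mu)*\nu+F*\rho .$$

All the integrals converge absolutely, since $|f|*G_\sigma$ is finite. The mass $\eta=\int\rho$ satisfies $\eta\le3^{1-n}\le\epsilon/(L+\epsilon)$, and $\int\nu=1-\eta$. By Equation 7,

$$m(f*G_\sigma)\ge-b^2+(1-\eta)\epsilon-\eta L\ge-b^2 .$$

For the lower bound, put $\omega=\pi/(2R)$ and take

$$f(x)=\tfrac12(\epsilon-b^2)|x|^2+\frac{L+\epsilon}{\omega^2}\cos\omega x_1,\qquad\mu=\tfrac12(\delta_{Re_1}+\delta_{-Re_1}).$$

Then $m(f)=-b^2-L$ and $m(f*\mu)=-b^2+\epsilon$. Moreover,

$$m(f*G_\sigma)=-b^2+\epsilon-(L+\epsilon)e^{-\omega^2\sigma^2/2}.$$

This is at least $-b^2$ exactly when $\sigma^2\ge8\pi^{-2}R^2\ln(1+L/\epsilon)$. **End of proof**

**Proof of Theorem 4** Assume (iii). Summing over unit cubes shows that $|h|*G_1$ is bounded. By the semigroup property, $|h|*G_{2\sigma}$ has the same bound for all $\sigma\ge\frac12$. The Hessian of the Gaussian satisfies $\|\nabla^2G_\sigma\|\le C_d\,\sigma^{-2}G_{2\sigma}$ pointwise. Hence

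$$m(f*G_\sigma)\ge m(g)-O(\sigma^{-2}),$$

which gives (ii). This step used only (iii) and absolute convergence of the Gaussian convolutions.

Statement (ii) implies (i), because a Gaussian is a filter.

Assume (i), and write $f=f_0+h_0$, where $f_0$ has bounded Hessian and $h_0$ is uniformly locally integrable. Then $f$ is tempered. By Theorem 1, $g=f*K_\sigma$ has $m(g)>-b^2$ for some $\sigma$. Now

$$f-g=(f_0-f_0*K_\sigma)+h_0-h_0*K_\sigma .$$

The first term is bounded by Taylor's formula, since $K_\sigma$ is even and has finite variance. The second is uniformly locally integrable by assumption. So is the third, being an average of translates of $h_0$. This proves (iii). **End of proof**
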